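\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\MMS}{\mathsf{MMS}}

\title{Simple Proofs for Online Fair Allocations with Submodular Binary Valuations or Two Bi-valued Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive one at a time, and the decision on each is immediate and final. Wang and Wei proved two tight guarantees for deterministic non-wasteful allocation of goods in this model. Any number of agents with submodular binary valuations can be given $\frac12$-EF1, $\frac12$-MMS and half of the optimal welfare. Two additive agents, each with two known positive item values, can be given $\frac12$-EF1 and $\frac13$-MMS. We give short, self-contained proofs of both results. For the first, we keep their algorithm and derive all its guarantees from two inequalities, without matroid theory. For the second, we replace their envy-graph procedure and its cycle-breaking subroutines by a four-line rule with a single invariant. Swapping the two bundles then yields their theorem on chores for two bi-valued agents.
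\end{abstract}

\section{Introduction}
Fair division of indivisible items is usually studied \emph{offline}, with all items in view. A food bank cannot work this way, since a donation must be handed out before the next one is known \cite{AAGW}. This leads to the following problem.

(\emph{Online Fair Division}) A fixed set of $n$ agents faces a sequence of items of unknown length. An algorithm learns the values of an item when it appears and settles its owner at once. Fairness is measured after every item.

For goods with general additive valuations, no deterministic non-wasteful algorithm approximates envy-freeness up to one item (EF1) or the maximin share (MMS) within any positive factor \cite{WW}. Wang and Wei \cite{WW} found the optimal factors in two restricted settings: submodular binary valuations, and two agents with personalized bi-valued valuations. Their first proof uses matroid exchange and an induction over auxiliary instances. Their second follows an algorithm through three interacting subroutines and many cases. This paper addresses the following question.

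\begin{quote}
\emph{Do these optimal guarantees have short and direct proofs?}
\end{quote}

\subsection{Our Contributions}
We reprove both main theorems of \cite{WW} on goods, in the same model and with the same ratios. Their two-agent theorem on chores follows as a consequence. Table~\ref{tab:summary} compares the proofs. Theorem numbers for \cite{WW} refer to its second arXiv version.

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.8cm}|p{2.5cm}|p{4.7cm}|p{3.7cm}}
\toprule
Setting & Guarantee & Proof in \cite{WW} & Proof here\\
\midrule
Goods, $n$ agents, submodular binary & NW, $\frac12$-EF1, $\frac12$-MMS, $\frac12$-max-USW & Theorem 2: matroid exchange, a modified algorithm, induction over residual instances & Theorem~\ref{thm:binary}: two inequalities\\
\midrule
Goods, two agents, bi-valued & NW, $\frac12$-EF1, $\frac13$-MMS & Theorem 4: three subroutines, four lemmas, three observations & Theorem~\ref{thm:goods}: one rule, one invariant\\
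\midrule
Chores, two agents, bi-valued & Complete, $2$-EF1, $\frac53$-MMS & Theorem 10: three more subroutines, analysed separately & Theorem~\ref{thm:chores}: swap the bundles\\
\bottomrule
\end{tabular}
\caption{The theorems reproved. NW stands for non-wastefulness and USW for utilitarian social welfare. Bi-valued agents are additive and have two known positive values each.}
\label{tab:summary}
\end{table}

\begin{itemize}
\item For submodular binary valuations, we analyse the Marginal-Greedy Algorithm of \cite{WW} itself. All four guarantees come from counting the items that an agent wanted but lost, and submodularity is used once. The counting idea is due to \cite{HHIS}. The point here is that it suffices for the whole theorem.

\item For two bi-valued agents, we give a new algorithm, the Token Algorithm. This is our main simplification. It never computes envy, and it controls only the bundle sizes and the numbers of high-valued items. It replaces the procedure of \cite{WW}, about which we make no claim. It also gives more: the allocation is exactly EF1 after every odd round, and $(1-\frac2k)$-EF1 after every round $k\ge4$.

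\item For chores with two bi-valued agents, we run the Token Algorithm and give each chore to the agent it does not choose.
\end{itemize}
For completeness, we include the known instances showing that the ratios for goods are tight.

\subsection{Related Work}
\paragraph{Online Fair Allocation.}
Aleksandrov et al.\ \cite{AAGW} studied additive binary valuations. Hosseini et al.\ \cite{HHIS} proved the guarantees of Theorem~\ref{thm:binary} for class fairness in bipartite matching. The queue in Marginal-Greedy is theirs. So are the count in inequality \eqref{eq:count}, which \cite{WW} also uses, and the pattern of our EF1 and MMS deductions from it. Our welfare bound is the usual charging argument for greedy submodular maximization; the factor $\frac12$ goes back to \cite{FNW,LLN}.

For personalized bi-valued goods, Amanatidis et al.\ \cite{ALMT} obtained the tight ratio $\frac1{2n-1}$ for MMS with $n$ agents. This gives $\frac13$ for two agents, through a system of priority levels with separate inductions for the early and later phases. They also obtained EF1 in every other round for two agents who see one item ahead, whereas Corollary~\ref{cor:extra} needs no lookahead. Reordering buffers are studied in \cite{AGMP}.

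Two features of our rule have precedents. Taking turns on contested high-valued items underlies the two-agent algorithms with lookahead or delay in \cite{ALMT} and in the appendix of \cite{WW}. Conceding a low-valued item in exchange for the next item is one branch of the first cycle-breaking subroutine of \cite{WW}.

\paragraph{Offline Fair Allocation.}
With submodular binary valuations, optimal welfare is compatible with EF1 \cite{BCIZ} and with MMS \cite{BV}. Lin and Zhou \cite{LZ} use close analogues of our inequalities \eqref{eq:count} and \eqref{eq:value}, phrased with matroid closures, to show that maximum Nash welfare allocations are $\frac12$-MMS for these valuations. The implications from approximate EF1 to approximate MMS are known for additive goods \cite{ABM} and chores \cite{SCD}, and we rederive the two-agent cases that we need. Swapping bundles is the familiar two-agent case of the duality between goods and chores \cite{GHLT}. See \cite{CT} for reciprocal ratios in online models.

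\section{Preliminaries}
The agents are $N=\{1,\dots,n\}$. Item $e_k$ arrives in round $k$, and $T^k=\{e_1,\dots,e_k\}$. An \emph{allocation} of $T^k$ is a tuple $\mathbf A=(A_1,\dots,A_n)$ of disjoint subsets of $T^k$. Items in no bundle are \emph{discarded}, and the allocation is \emph{complete} if there are none.

For goods, agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. We write $\Delta^i_X(e)=v_i(X\cup\{e\})-v_i(X)$ for a marginal value. We consider two classes.
\begin{itemize}
\item $v_i$ is \emph{submodular binary} if every marginal value is $0$ or $1$, and $\Delta^i_Y(e)\le\Delta^i_X(e)$ whenever $X\subseteq Y$ and $e\notin Y$.
\item $v_i$ is \emph{additive personalized bi-valued} if $v_i(S)=\sum_{e\in S}v_i(e)$ and $v_i(e)\in\{a_i,b_i\}$ for every item $e$, where $0<a_i\le b_i$. An item is \emph{high} for $i$ if $v_i(e)=b_i$, and \emph{low} for $i$ otherwise.
\end{itemize}
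For chores, a cost function $c_i$ takes the place of $v_i$.

\paragraph{Deterministic online algorithms.}
In round $k$, the algorithm knows the valuations on $T^k$ and irrevocably assigns or discards $e_k$. Every guarantee must hold at the end of every round. In the bi-valued setting the numbers $a_i,b_i$ are known, as they are to the algorithms of \cite{WW}, which also test whether $v_i(e)=b_i$.

\section{Allocation of Goods}
Let $\mathbf A$ be an allocation of $T^k$, and let $\alpha\in[0,1]$.

\begin{definition}[Fairness]
$\mathbf A$ is $\alpha$-EF1 if, for all distinct $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$. It is $\alpha$-MMS if $v_i(A_i)\ge\alpha\,\MMS_i$ for all $i$, where $\MMS_i=\max_{\mathbf X}\min_j v_i(X_j)$ and $\mathbf X$ ranges over the allocations of $T^k$.
\end{definition}

\begin{definition}[Efficiency]
$\mathbf A$ is $\alpha$-max-USW if $\sum_i v_i(A_i)\ge\alpha\sum_i v_i(X_i)$ for every allocation $\mathbf X$ of $T^k$. It is non-wasteful (NW) if, for every agent $i$, we have $\Delta^i_{A_i\setminus\{e\}}(e)>0$ for each $e\in A_i$ and $\Delta^i_{A_i}(e)=0$ for each discarded $e$.
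\end{definition}

\subsection{Submodular Binary Valuations}
An agent \emph{wants} an arriving item if it has marginal value $1$ for her current bundle. In these terms, the algorithm of \cite{WW} reads as follows.

\begin{algorithm}[H]
\caption{Marginal-Greedy Algorithm \cite{WW}}
Start with the agents in a queue, in any order. Give each arriving item to the first agent in the queue who wants it, and move her to the back. Discard the item if nobody wants it.
\end{algorithm}

\begin{theorem}\label{thm:binary}
For any number of agents with submodular binary valuations, the allocation of the Marginal-Greedy Algorithm is NW, $\frac12$-EF1, $\frac12$-MMS and $\frac12$-max-USW after every round.
\end{theorem}

Fix a round $k$, let $\mathbf A$ be the allocation at its end, and put $m_i=|A_i|$. Each item given to $i$ raised her value by one, so $v_i(A_i)=m_i$. Let $L_i\subseteq T^k$ be the set of items that $i$ \emph{lost}: she wanted them on arrival, but they went to another agent.

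\begin{lemma}\label{lem:lost}
For all agents $i$, all $j\ne i$ and all $S\subseteq T^k$,
\begin{gather}
|A_j\cap L_i|\le m_i+1,\label{eq:count}\\
v_i(S)\le v_i(A_i\cup S)\le m_i+|S\cap L_i|.\label{eq:value}
\end{gather}
\end{lemma}
\begin{proof}
To take an item of $L_i$, agent $j$ must be ahead of $i$ in the queue. She then stays behind $i$ until $i$ receives an item. So $i$ receives an item between any two items of $A_j\cap L_i$, which gives \eqref{eq:count}.

The first inequality in \eqref{eq:value} is monotonicity. For the second, add the items of $S\setminus A_i$ to $A_i$ one at a time. Each joins a superset of the bundle that $i$ held when it arrived. By submodularity, it adds at most its marginal value on arrival, which is $1$ if it is in $L_i$ and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\textbf{NW.} Marginal values are at most $1$, so $v_i(A_i\setminus\{e\})\le m_i-1$ for $e\in A_i$. A discarded item $e$ is not in $L_i$, so \eqref{eq:value} with $S=\{e\}$ gives $\Delta^i_{A_i}(e)=0$.

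\textbf{EF1.} Remove one item from a nonempty bundle $A_j$, choosing it in $L_i$ if possible. By \eqref{eq:count}, at most $m_i$ items of $L_i$ remain. By \eqref{eq:value}, the remainder is worth at most $2m_i$ to $i$.

\textbf{MMS.} By \eqref{eq:count}, $|L_i|\le(n-1)(m_i+1)<n(m_i+1)$. So among any $n$ disjoint sets, one contains at most $m_i$ items of $L_i$. By \eqref{eq:value}, that set is worth at most $2m_i$ to $i$.

\textbf{USW.} For any allocation $\mathbf X$, the sets $X_i\cap L_i$ are disjoint and consist of items allocated in $\mathbf A$. Hence \eqref{eq:value} gives
\[
\sum_i v_i(X_i)\le\sum_i m_i+\sum_i|X_i\cap L_i|\le2\sum_i m_i.\qedhere
\]
\end{proof}

The three ratios are tight. The instances below are those of \cite[Theorem 3]{WW}; see also \cite{HHIS}.

\begin{proposition}
Let $\alpha>\frac12$. For two agents with submodular binary valuations, no deterministic NW online algorithm guarantees $\alpha$-EF1, $\alpha$-MMS or $\alpha$-max-USW.
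\end{proposition}
\begin{proof}
Let both agents value a set by its number of distinct colours, and send three items of different colours. NW forces all three to be allocated. Some agent, say agent 1, gets at most one. If she gets none, both her fairness ratios are $0$. Otherwise, send a fourth item of the colour she holds, which NW forces to go to agent 2. Agent 1 now has value $1$. Her maximin share is $2$, and so is the value of $A_2$ without any one item.

For welfare, send an item $e_1$ worth $1$ to both agents, and say agent 1 gets it. Send $e_2$ so that $v_1(S)=\min\{|S|,1\}$ and $v_2(S)=|S\cap\{e_1\}|$. The welfare is $1$, and the optimum is $2$.
\end{proof}

\subsection{Additive Personalized Bi-valued Valuations}
Now let $n=2$, and let $h_p(S)$ count the items of $S$ that are high for agent $p$. If $q$ is the other agent, the \emph{deficit} of $p$ is
\[
d_p=h_p(A_q)-h_p(A_p).
\]
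An item that is high for $p$ lowers $d_p$ by one if she gets it, and raises $d_p$ by one if $q$ gets it. An item that is low for $p$ leaves $d_p$ unchanged. Since $v_p(S)=a_p|S|+(b_p-a_p)h_p(S)$, the envy of $p$ is
\begin{equation}\label{eq:envy}
v_p(A_q)-v_p(A_p)=\bigl(|A_q|-|A_p|\bigr)a_p+d_p(b_p-a_p).
\end{equation}
It therefore suffices to keep the deficits and the difference in size small. We arrange that only one agent can be behind in either respect, and we mark her with a token.

\begin{algorithm}[H]
\caption{Token Algorithm}
Give $e_1$ to an agent for whom it is high, or to either agent if there is none. Give $e_2$ to the other agent. Then hand the token to an agent with the larger deficit. Break all ties by index.

\smallskip
When a later item $e$ arrives, let $i$ be the token holder, $j$ the other agent, and $\ell=|A_j|-|A_i|$ the \emph{gap}. Apply the first line that fits.

\smallskip
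\begin{tabular}{ll}
(R1) & If $\ell=2$, give $e$ to $i$.\\
(R2) & If $e$ is high for $i$, give $e$ to $i$ and pass the token to $j$.\\
(R3) & If $\ell=1$ and $e$ is low for $j$, give $e$ to $i$.\\
(R4) & Otherwise, give $e$ to $j$.
\end{tabular}
\end{algorithm}

\begin{theorem}\label{thm:goods}
For two agents with additive personalized bi-valued valuations, with known values $0<a_p\le b_p$, the allocation of the Token Algorithm is NW, $\frac12$-EF1 and $\frac13$-MMS after every round.
\end{theorem}

The proof rests on one invariant.

\begin{lemma}\label{lem:token}
After every round $k\ge2$, the token holder $i$, the other agent $j$ and the gap $\ell$ satisfy
\[
0\le\ell\le2,\qquad d_i\le1,\qquad d_j\le0,\qquad\text{and}\qquad d_j\le-1\ \text{ if }\ \ell=2.
\]
\end{lemma}
\begin{proof}
After round 2, each agent has one item, so $\ell=0$ and both deficits are at most $1$. If both were $1$, then $e_1$ would be low for its owner and high for the other agent, which the first step excludes. So the smaller deficit $d_j$ is at most $0$. We check that each line preserves the invariant.
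\begin{itemize}
\item[(R1)] The gap becomes $1$. The deficit $d_i$ does not rise, and $d_j$ goes from at most $-1$ to at most $0$.
\item[(R2)] Afterwards $d_i\le0$ and $d_j\le1$, as the exchanged roles require. The new gap is $1-\ell\in\{0,1\}$, since (R1) did not apply.
\item[(R3)] The item is low for both agents, so the deficits are unchanged. The gap becomes $0$.
\item[(R4)] The item is low for $i$, so $d_i$ is unchanged, and $d_j$ does not rise. The gap becomes $\ell+1\in\{1,2\}$. If it becomes $2$, the item is high for $j$ since (R3) did not apply, so $d_j$ drops to at most $-1$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
All values are positive and nothing is discarded, so NW holds. After round 1, the allocation is EF1 and both maximin shares are $0$. Consider a round $k\ge2$, when both bundles are nonempty, and take $i,j,\ell$ as in Lemma~\ref{lem:token}.

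For agent $j$, both terms on the right of \eqref{eq:envy} are nonpositive. So she has no envy, and $v_j(A_j)\ge\frac12v_j(T^k)\ge\MMS_j$.

For agent $i$, let $g$ be her most valuable item in $A_j$. Either $d_i\le0$, or $d_i=1$ and $g$ is high for her. In both cases $d_i(b_i-a_i)\le v_i(g)-a_i$, so \eqref{eq:envy} gives
\begin{equation}\label{eq:ef1}
v_i(A_j\setminus\{g\})\le v_i(A_i)+(\ell-1)a_i.
\end{equation}
As $\ell\le2$ and $A_i\ne\emptyset$, the right side is at most $2v_i(A_i)$. This proves $\frac12$-EF1. Finally, one of any two disjoint sets misses $g$, so
\[
\MMS_i\le v_i(T^k\setminus\{g\})=v_i(A_i)+v_i(A_j\setminus\{g\})\le3v_i(A_i).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:extra}
In the setting of Theorem~\ref{thm:goods}, the allocation is EF1 after every odd round, and $(1-\frac2k)$-EF1 after every round $k\ge4$.
\end{corollary}
\begin{proof}
By \eqref{eq:ef1}, EF1 can fail only if $\ell=2$. Then $k=2|A_i|+2$ is even, and the right side of \eqref{eq:ef1} is at most $\bigl(1+\frac1{|A_i|}\bigr)v_i(A_i)=\frac{k}{k-2}\,v_i(A_i)$.
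\end{proof}

Both ratios in Theorem~\ref{thm:goods} are tight, by the instance of \cite[Theorem 5]{WW} and \cite[Theorem 3.1]{ALMT}.

\begin{proposition}
For two additive agents with item values in $\{1,5\}$, no deterministic NW online algorithm guarantees $\alpha$-EF1 with $\alpha>\frac12$, or $\beta$-MMS with $\beta>\frac13$.
\end{proposition}
\begin{proof}
Write an item as its pair of values. By NW, every item is allocated. Send $(1,1)$, and say agent 1 gets it. Send $(5,1)$. Agent 2 must get it, or both her ratios are $0$. Now send $(1,1)$. If agent 1 gets it, finish with $(5,5)$. Otherwise send $(1,5)$, then stop if agent 2 gets it and finish with $(5,5)$ if agent 1 does.

Consider the agent who misses the last item. Her values for her own items and for the other agent's items are
\[
(1\mid1,1,5),\qquad(1,1\mid5,5),\qquad\text{or}\qquad(1,1\mid1,5,5).
\]
Her EF1 ratio is $\frac12$, $\frac25$ or $\frac13$, respectively. Her maximin share is $3$, $6$ or $6$, which is three times her value in each case.
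\end{proof}

\section{Allocation of Chores}
Chores cannot be discarded, so we consider only complete allocations.

\begin{definition}[Fairness for Chores]
Let $\alpha\ge1$. A complete allocation $\mathbf B$ of $T^k$ is $\alpha$-EF1 if, for all distinct $p,q$ with $B_p\ne\emptyset$, some $g\in B_p$ satisfies $c_p(B_p\setminus\{g\})\le\alpha\,c_p(B_q)$. It is $\alpha$-MMS if $c_p(B_p)\le\alpha\,\MMS_p$ for all $p$. Here $\MMS_p=\min_{\mathbf X}\max_q c_p(X_q)$, and $\mathbf X$ ranges over the complete allocations of $T^k$.
\end{definition}

\begin{theorem}\label{thm:chores}
For two agents with additive personalized bi-valued costs, with known values $0<a_p\le b_p$, there is a deterministic online algorithm whose allocation is complete, $2$-EF1 and $\frac53$-MMS after every round.
\end{theorem}
\begin{proof}
Simulate the Token Algorithm with $v_p=c_p$, and give each chore to the agent who does not receive it in the simulation. If the simulation holds $(A_1,A_2)$, the real allocation is $(B_1,B_2)=(A_2,A_1)$, which is complete.

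Let $\{p,q\}=\{1,2\}$. There is nothing to prove for $p$ if $B_p=\emptyset$. Otherwise, Theorem~\ref{thm:goods} gives an item $g\in A_q=B_p$ with
\[
c_p(B_p\setminus\{g\})\le2c_p(B_q),
\]
which is $2$-EF1. Adding $2c_p(B_p)+c_p(g)$ to both sides yields
\[
3c_p(B_p)\le2c_p(T^k)+c_p(g)\le5\,\MMS_p,
\]
because $c_p(T^k)\le2\,\MMS_p$ and $c_p(g)\le\MMS_p$.
\end{proof}

\section{Conclusion and Future Work}
Both tight guarantees of Wang and Wei for goods follow from counting items. For submodular binary valuations one counts lost items, and for two bi-valued agents one counts all items and high items. We have not addressed bi-valued instances with more than two agents, where it is natural to ask whether a queue can play the role of the token. Nor have we narrowed the gap in \cite{WW} between $\frac32$ and $\frac53$ for MMS with two agents and bi-valued chores.

\end{document}
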